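# How Often Can a Concept Be Generalised? Eviction and Iterated Reception under $\mathcal{EL}$ Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study eviction and reception of models for $\mathcal{EL}_\bot$ concepts when all models must satisfy a background $\mathcal{EL}$ TBox. Rational eviction is then always possible exactly when reception cannot change a concept infinitely often. In that case an ordinal, the *height* of the TBox, measures how long the changes can go on. We prove that, over an infinite signature, the possible heights are exactly $\omega,\varepsilon_0,\varepsilon_1,\varepsilon_2,\dots$. For possibly cyclic terminologies, we decide eviction-compatibility in polynomial time. For the single definition $A\equiv\exists r.A$, we give a finitary statement about the termination of iterated reception that is true but unprovable in Peano arithmetic.

## 1 Introduction

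A description of an object has to change when the worlds considered possible change. In model change, *eviction* discards models and *reception* admits them, and both should alter the description as little as the language allows (Guimarães et al., 2023). Ozaki and Ribeiro (2026) proved that minimal eviction is always possible for $\mathcal{EL}_\bot$ concepts. Their argument is that a satisfiable concept has only finitely many generalisations.

Concepts, however, are normally read against an ontology, and one recursive axiom can make the number of generalisations infinite. The next two examples show what may happen.

**Example 1.** Iara keeps the breeding records of a wildlife park. She accepts the axiom
$$\mathsf{Quokka}\sqsubseteq\exists\mathsf{mother}.\mathsf{Quokka}.$$
She learns that a new animal has a quokka among its maternal ancestors, so she wants to evict from $\top$ every model without such an ancestor. Without the axiom, each concept $\exists\mathsf{mother}^n.\mathsf{Quokka}$ with $n\ge1$ would be a minimal change. With it, each of them is strictly less general than the next, and no minimal change exists.

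**Example 2.** Iara strengthens her axiom to
$$\mathsf{Quokka}\equiv\exists\mathsf{mother}.\mathsf{Quokka}.$$
The eviction now has the result $\mathsf{Quokka}$. Later she admits a model in which the maternal line of the animal ends after $n$ generations, and her concept becomes $\exists\mathsf{mother}^n.\top$. Shorter lines can change it $n$ more times. The process always stops, although no bound on its length can be given in advance. Its natural measure is the ordinal $\omega$.

We ask which ontologies preserve eviction, and how long reception can continue under them. After the preliminaries (Sec. 2) and the link between these questions (Sec. 3), our contributions are:

- a proof that, over an infinite signature, the ordinal measuring iterated reception under any eviction-compatible $\mathcal{EL}$ TBox is $\omega$ or $\varepsilon_k$ for a finite $k$ (Sec. 4);
- a polynomial-time test of eviction-compatibility for terminologies, and terminologies attaining each of these ordinals (Sec. 5); and
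- a true finitary statement about reception under the axiom of Ex. 2 that Peano arithmetic cannot prove (Sec. 5).

**Related Work.** The closest work is that of Ozaki and Ribeiro (2026), which has no background TBox. Without a TBox, generalisation of $\mathcal{EL}$ concepts is well-founded (Baader and Morawska, 2010), and Kriegel (2019) studies the resulting finite rank function. Kriegel also treats the cycle-restricted TBoxes of Baader et al. (2012), which exclude both our examples, and shows that general TBoxes can have infinite ascending chains. We determine what lies between finite ranks and infinite chains. Reception is related to least common subsumers, which need not exist under a TBox (Baader, 2003; Zarrieß and Turhan, 2013).

Counting changes by ordinals goes back to Freivalds and Smith (1993), and our ladders are a form of the infinite elasticity of Wright (1989) and Motoki et al. (1991). Ordinal measures of finite powersets, on which our lower bounds rest, are studied by Abriola et al. (2023). The unprovability result is in the tradition of Kirby and Paris (1982) and is obtained by reduction from a principle of H. Friedman.

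## 2 Preliminaries

**Concepts and TBoxes.** We fix countably infinite sets of concept names and role names. A *concept* is built from concept names and $\top$ using $C\sqcap D$ and $\exists r.C$. A *base* is a concept or $\bot$; up to equivalence, the bases are the $\mathcal{EL}_\bot$ concepts. For a word $w=r_1\cdots r_n$, we abbreviate $\exists r_1.\cdots\exists r_n.C$ by $\exists w.C$.

A *TBox* $\mathcal T$ is a finite set of inclusions between concepts. A *terminology* is a TBox given by axioms $A\equiv C$ and $A\sqsubseteq C$, with each concept name $A$ on the left of at most one axiom. Cycles are allowed and have the ordinary first-order semantics. A *filler* of a concept or TBox is a concept $E$ such that some $\exists r.E$ occurs in it.

**Semantics.** With $\mathcal T$ fixed, a *model* is a pointed interpretation whose interpretation satisfies $\mathcal T$. It is *finite* if its domain is. We write $\mathsf{mod}(C)$ for the models satisfying $C$, and $C\sqsubseteq D$ for $\mathsf{mod}(C)\subseteq\mathsf{mod}(D)$. In this case $D$ *subsumes* $C$. Equivalence $\equiv$ and strict subsumption $\sqsubset$ are also relative to $\mathcal T$.

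**Model Change.** We use the notions of Guimarães et al. (2023) for these bases and models. The TBox is *eviction-compatible* if, for every base $C$ and set $\mathbb M$ of models, there is a maximal set of the form $\mathsf{mod}(D)$ contained in $\mathsf{mod}(C)\setminus\mathbb M$. A base $D$ is a *rational reception* of a model $M$ into $C$ if $\mathsf{mod}(D)$ is minimal among the sets of that form containing $\mathsf{mod}(C)\cup\{M\}$.

**Ordinals.** An *$\varepsilon$-number* is an ordinal $\alpha$ with $\omega^\alpha=\alpha$. The first ones are $\varepsilon_0<\varepsilon_1<\cdots$, with supremum $\varepsilon_\omega$.

## 3 Iterated Reception

**Definition 3.** There is a *reception step* from $C$ to $D$ if $D$ is a rational reception into $C$ of a finite model that does not satisfy $C$.

Eviction and reception are linked as follows. All proofs are in the appendix.

**Proposition 4.** *There is a reception step from $C$ to $D$ iff $C\sqsubset D$. A TBox is eviction-compatible iff it admits no infinite sequence of reception steps.*

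**Definition 5.** Under an eviction-compatible TBox, the *rank* of a base is
$$\mathsf{rk}(C)=\sup\{\mathsf{rk}(D)+1\mid C\sqsubset D\}.$$
The *height* of the TBox is $\mathsf{rk}(\bot)$.

Thus $\mathsf{rk}(C)$ is the least initial value for an ordinal counter that must decrease at every reception step starting from $C$.

## 4 Eviction and Reception: General TBoxes

Table 1 collects the results of this section and the next.

| TBoxes | Eviction-compatible | Heights |
|---|---|---|
| empty | yes (Ozaki and Ribeiro, 2026) | $\omega$ |
| $\{A\sqsubseteq\exists r.A\}$ | no (Thm. 10) | undefined |
| $\{A\equiv\exists r.A\}$ | yes (Thm. 10) | $\varepsilon_0$ (Thm. 11) |
| terminologies | iff reversible (Thm. 10) | $\omega,\varepsilon_0,\varepsilon_1,\dots$ (Thms. 6, 11) |
| general | iff there is no ladder (Thm. 8) | $\omega,\varepsilon_0,\varepsilon_1,\dots$ (Thms. 6, 11) |

*Table 1: Eviction-compatibility and heights, over an infinite signature.*

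**Theorem 6.** *Over an infinite signature, the height of an eviction-compatible $\mathcal{EL}$ TBox is $\omega$ or $\varepsilon_k$ for some $k<\omega$.*

In particular, a single concept of infinite rank forces concepts of every rank below $\varepsilon_0$. This half of the theorem encodes Cantor normal forms by nested existential restrictions.

The harder half excludes heights from $\varepsilon_\omega$ on. It needs a second characterisation of eviction-compatibility.

**Definition 7.** A *ladder* is a sequence $(C_n,D_n)_{n\in\mathbb N}$ of pairs of concepts such that $C_n\not\sqsubseteq D_n$ for all $n$, and $C_n\sqsubseteq D_m$ whenever $n<m$.

**Theorem 8.** *An $\mathcal{EL}$ TBox is eviction-compatible iff it has no ladder.*

If least common subsumers always existed, those of $C_0,\dots,C_n$ would turn a ladder into an ascending chain. They may fail to exist, so the proof builds the chain one role level at a time.

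## 5 Eviction and Reception: Terminologies

The recursion in Ex. 2 can be read backwards, and the one in Ex. 1 cannot. For terminologies, this difference decides compatibility.

**Definition 9.** A TBox is *reversible* if $X\sqsubseteq\exists w.X$ implies $\exists w.X\sqsubseteq X$, for each of its fillers $X$ and every word $w$.

**Theorem 10.**

1. *Every reversible TBox is eviction-compatible.*
2. *A terminology that is not reversible is not eviction-compatible. This is witnessed by the base $\top$ and a finite set of finite models.*
3. *Reversibility is decidable in polynomial time.*

Cycle-restricted TBoxes are vacuously reversible. Item 2 does not extend to general TBoxes, as $\{\top\sqsubseteq\exists r.A\}$ shows (App. C). Nevertheless, terminologies attain every height allowed by Thm. 6. Let $\mathcal T_0=\{A\equiv\exists r.A\}$.

**Theorem 11.** *Over an infinite signature, the empty terminology has height $\omega$, the terminology $\mathcal T_0$ has height $\varepsilon_0$, and for each $k<\omega$ some terminology has height $\varepsilon_k$.*

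These ordinals have a finitary consequence. Call a finite model of $\mathcal T_0$ over the symbols $A,r,s$ *tame* if every element on a directed cycle belongs to $A$ and has an $r$-loop as its only outgoing edge.

**Proposition 12.** *Under $\mathcal T_0$, a rational reception of a tame model into a base over $A,r,s$ always exists, is unique up to equivalence, and can be computed.*

**Theorem 13.** *The following statement about $\mathcal T_0$ is true, but is not provable in first-order Peano arithmetic.*

> $(\ast)$ *For every $c$ there is an $\ell$ with this property: if tame models $M_0,\dots,M_\ell$, where $M_i$ has at most $c(i+1)$ elements, are rationally received in turn starting from $\bot$, then one of them already satisfies the base into which it is received.*

## 6 Conclusion

Without an ontology, eviction of $\mathcal{EL}_\bot$ concepts is justified by counting generalisations. With an ontology, ordinal ranks take the place of this count, and we have determined exactly which heights occur. One recursive definition already takes the termination of reception beyond Peano arithmetic. Our criterion for general TBoxes is not an algorithm, and we leave open whether their eviction-compatibility is decidable.

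## References

- Abriola, S., Halfon, S., Lopez, A., Schmitz, S., Schnoebelen, Ph., and Vialard, I. (2023). Measuring well quasi-ordered finitary powersets. Preprint.
- Baader, F. (2003). Computing the least common subsumer in the description logic EL w.r.t. terminological cycles with descriptive semantics. *ICCS*.
- Baader, F., Borgwardt, S., and Morawska, B. (2012). Extending unification in EL towards general TBoxes. *KR*.
- Baader, F., Brandt, S., and Lutz, C. (2005). Pushing the EL envelope. *IJCAI*.
- Baader, F. and Morawska, B. (2010). Unification in the description logic EL. *Log. Methods Comput. Sci.* 6(3).
- Delhommé, C. (2004). Automaticité des ordinaux et des graphes homogènes. *C. R. Math.* 339.
- Dershowitz, N. and Manna, Z. (1979). Proving termination with multiset orderings. *Commun. ACM* 22.
- Freivalds, R. and Smith, C. H. (1993). On the role of procrastination in machine learning. *Inf. Comput.* 107.
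- Guimarães, R., Ozaki, A., and Ribeiro, J. S. (2023). Finite based contraction and expansion via models. *AAAI*.
- Kirby, L. and Paris, J. (1982). Accessible independence results for Peano arithmetic. *Bull. London Math. Soc.* 14.
- Konev, B., Ludwig, M., Walther, D., and Wolter, F. (2012). The logical difference for the lightweight description logic EL. *JAIR* 44.
- Kriegel, F. (2019). The distributive, graded lattice of EL concept descriptions and its neighborhood relation (extended version). arXiv:1901.05919.
- Lutz, C. and Wolter, F. (2010). Deciding inseparability and conservative extensions in the description logic EL. *J. Symb. Comput.* 45.
- Motoki, T., Shinohara, T., and Wright, K. (1991). The correct definition of finite elasticity. *COLT*.
- Ozaki, A. and Ribeiro, J. S. (2026). Model change for description logic concepts. arXiv:2603.05562.
- Smith, R. L. (1985). The consistency strengths of some finite forms of the Higman and Kruskal theorems. In *Harvey Friedman's Research on the Foundations of Mathematics*. North-Holland.
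- Weiermann, A. (2003). An application of graphical enumeration to PA. *J. Symb. Log.* 68.
- Wright, K. (1989). Identification of unions of languages drawn from an identifiable class. *COLT*.
- Zarrieß, B. and Turhan, A.-Y. (2013). Most specific generalizations w.r.t. general EL-TBoxes. *IJCAI*.

## A Basic Tools and Proofs for Section 3

**Lemma 14** (Lutz and Wolter, 2010, Def. 11 and Lemmas 12, 13). *Every concept $C$ has a finite model $M_C$ that satisfies a concept $D$ iff $C\sqsubseteq D$. Symbols occurring in neither $C$ nor $\mathcal T$ are empty in $M_C$.*

Hence the subsumers of $C$ use only symbols of $C$ and $\mathcal T$.

**Types and Successors.** The *conjuncts* of a concept are the names and existential restrictions at its top level. The *type* $\mathsf{tp}(C)$ is the finite set of concept names and subconcepts of $\mathcal T$ that subsume $C$. The *$r$-successors* of $C$ form the set
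$$\mathsf{suc}_r(C)=\{E\mid \exists r.E\text{ is a conjunct of }C\text{ or belongs to }\mathsf{tp}(C)\}.$$
Let $F$ be the set of fillers of $\mathcal T$. A successor of $C$ belongs to $F$ or has smaller role depth than $C$, and successors of members of $F$ belong to $F$. So every infinite sequence of consecutive successors eventually stays in $F$.

A type $\tau$ *permits* $\exists r.E$ if it contains every subconcept $\exists r.E'$ of $\mathcal T$ with $E\sqsubseteq E'$. This depends on $E$ only through $\mathsf{tp}(E)$, and remains true when $\mathsf{tp}(E)$ shrinks. It holds whenever $\exists r.E$ subsumes a concept of type $\tau$.

The next two lemmas are variants of standard facts (Lutz and Wolter, 2010; Konev et al., 2012).

**Lemma 15.**

1. *$C\sqsubseteq\exists r.D$ iff $E\sqsubseteq D$ for some $E\in\mathsf{suc}_r(C)$.*
2. *If $\mathsf{tp}(C)$ permits $\exists r.E$, then $\mathsf{tp}(C\sqcap\exists r.E)=\mathsf{tp}(C)$.*

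*Proof.* Let $\tau=\mathsf{tp}(C)$. Let $\mathcal A$ be a finite set of existential restrictions permitted by $\tau$, including those in $\tau$ and those that are conjuncts of $C$. Take a new root belonging to exactly the names in $\tau$. For each $\exists t.G\in\mathcal A$, give it a $t$-edge to the point of a separate copy of $M_G$.

An existential subconcept of $\mathcal T$ holds at the root iff it belongs to $\tau$. By induction the same is true of all subconcepts of $\mathcal T$. We therefore have a model that satisfies $C$ and all of $\mathcal A$. The smallest choice of $\mathcal A$ gives the nontrivial direction of (1). Adding $\exists r.E$ gives (2). ∎

**Lemma 16.** *Suppose that $r$ does not occur in $\mathcal T$, or that $\mathcal T$ is a terminology. For $n\ge0$, we have $\exists r_1.D_1\sqcap\dots\sqcap\exists r_n.D_n\sqsubseteq\exists r.D$ iff $r_i=r$ and $D_i\sqsubseteq D$ for some $i$.*

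*Proof.* The first case follows from Lemma 15(1). In the second, give a new root an $r_i$-edge to a copy of $M_{D_i}$, for each $i$. Label the root with the least set of names closed under this rule: if $A\equiv C$ is an axiom and the root satisfies $C$, add $A$. Each name has at most one axiom, so the result is a model. If it satisfies $\exists r.D$, then some $M_{D_i}$ with $r_i=r$ satisfies $D$. ∎

**Orders.** For a well-founded quasi-order $P$, let $\mathsf{ht}(P)$ be the least ordinal above the ranks of all its elements. We order sets of concepts so that *more general concepts are smaller*. Pairs $(r,E)$ are comparable only when their roles agree, and are then ordered by $E$. The set of concepts subsuming $C$ is $\mathsf{up}(C)$.

Let $H(P)$ consist of the finite subsets of $P$, with $S\le S'$ iff every element of $S$ is $\le$ some element of $S'$. Let $H_+(P)$ consist of the nonempty ones. An *embedding* preserves and reflects $\le$. A map preserving $<$ from $P$ to a well-founded $Q$ shows that $P$ is well-founded and $\mathsf{ht}(P)\le\mathsf{ht}(Q)$.

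We use two known bounds (cf. Delhommé, 2004; Dershowitz and Manna, 1979), where $\oplus$ is the natural sum.

**Lemma 17.** *If $P$ and $Q$ are well-founded subsets of a quasi-order, then $P\cup Q$ and $H(P)$ are well-founded, with $\mathsf{ht}(P\cup Q)\le\mathsf{ht}(P)\oplus\mathsf{ht}(Q)$ and $\mathsf{ht}(H(P))\le\omega^{\mathsf{ht}(P)}$.*

*Proof.* The map $x\mapsto\mathsf{ht}\{y\in P\mid y<x\}\oplus\mathsf{ht}\{y\in Q\mid y<x\}$ preserves $<$ and takes values below the first bound.

For the second, map $S$ to the natural sum of $\omega^{\mathsf{rk}(x)}$ over its maximal elements $x$, taken up to equivalence. Passing to a strictly smaller set removes at least one maximal element, and every new maximal element lies strictly below a removed one. So the sum decreases. ∎

**Proof of Proposition 4.** A reception step strictly generalises the base. Conversely, let $C\sqsubset D$. Then $M_D$ does not satisfy $C$, and every base true in $M_D$ subsumes $D$. So $D$ is a rational reception of $M_D$ into $C$.

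If there is no infinite ascending chain, every nonempty family of bases has a maximally general member. The candidates for an eviction include $\bot$, so $\mathcal T$ is eviction-compatible.

Given a chain $C_0\sqsubset C_1\sqsubset\cdots$ of concepts, evict from $\top$ the models satisfying no $C_n$. Each $C_n$ is a candidate, so $\bot$ is not maximal. If a concept $D$ is a candidate, then $M_D$ satisfies some $C_n$, and $D\sqsubseteq C_n\sqsubset C_{n+1}$. No candidate is maximal. ∎

## B Proofs for Section 4

A concept $D$ *avoids* a finite set $\mathcal Y$ of concepts if $Y\not\sqsubseteq D$ for all $Y\in\mathcal Y$. Let $\mathsf{dp}(C)$ be the least role depth of a concept equivalent to $C$.

### Proof of Theorem 8

An ascending chain $C_0\sqsubset C_1\sqsubset\cdots$ gives the ladder $(C_{n+1},C_n)_n$. For the converse, suppose there is a ladder, and let $\Sigma$ be the symbols of $\mathcal T$ and $C_0$.

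Drop the first pair, so that all $D_n$ are over $\Sigma$. In each $C_n$, replace the concept names outside $\Sigma$ by $\top$. The result is still a ladder: the substitution preserves $C_n\sqsubseteq D_m$ and only generalises $C_n$. From now on all concept names lie in $\Sigma$, so there are finitely many types.

A *position* is a triple $(\mathcal X,\mathcal Y,\tau)$, with $\mathcal X$ and $\mathcal Y$ finite sets of concepts, for which there is a ladder such that:

- every $C_n$ has type $\tau$; and
- every $D_n$ subsumes all members of $\mathcal X$ and avoids $\mathcal Y$.

The members of $\mathcal X$ then avoid $\mathcal Y$. Subsequences of ladders are ladders, so some $(\emptyset,\emptyset,\tau)$ is a position. We can always add a concept of type $\tau$ to $\mathcal X$, by adding $C_0$ and dropping the first pair.

**Claim.** *For every position $(\mathcal X,\mathcal Y,\tau)$ there are a position $(\mathcal X',\mathcal Y',\tau')$ and a map $K[E]=S\sqcap\exists r.E$, with fixed $S$ and $r$, such that:*

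- *(a) each $X\in\mathcal X$ has a successor $X'\in\mathcal X'$ with $X\sqsubseteq K[X']$;*
- *(b) if $E$ avoids $\mathcal Y'$, then $K[E]$ avoids $\mathcal Y$;*
- *(c) if $E$ avoids $\mathcal Y'$ and $\mathsf{tp}(E)\subseteq\tau'$, then $\mathsf{tp}(K[E])\subseteq\tau$ and $\mathsf{dp}(K[E])>\mathsf{dp}(E)$.*

*Choice of $r$.* Fix a ladder witnessing the position. A *refinement* is a ladder $(C_{i_n},\exists r.E_n)_n$, with a fixed role $r$ and $i_0<i_1<\cdots$, satisfying two conditions. Its right-hand sides subsume all members of $\mathcal X$, and each $Y\in\mathcal Y$ is subsumed either by all of them or by none. In the former case, call $Y$ *open*.

Refinements exist. For $n\ge1$, choose a conjunct of $D_n$ that does not subsume $C_n$. It subsumes $C_0$, which has the same type as $C_n$. So it is an existential restriction, and only finitely many roles are possible. A suitable subsequence is a refinement. Fix a refinement with as few open members as possible.

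*Choice of $S$.* Say that a concept *covers* $n$ if it has the form $\exists r.E$ with $E\sqsubseteq E_n$. Let $Y$ be open and let $I\subseteq\mathbb N$ be infinite. For each $m\ge1$, choose a conjunct $G_m$ of $D_m$ with $Y\not\sqsubseteq G_m$. We show that some $G_m$ leaves infinitely many $n\in I$ uncovered.

Otherwise, starting from $m_0=1$, we can choose $n_0<n_1<\cdots$ and $m_1,m_2,\dots$ so that $G_{m_j}$ covers $n_j$ and $m_{j+1}>i_{n_j}$. Since $G_{m_j}\sqsubseteq\exists r.E_{n_j}$, the pairs $(C_{i_{n_j}},G_{m_j})$ form a ladder. Its right-hand sides subsume all members of $\mathcal X$. They subsume neither $Y$ nor any non-open member of $\mathcal Y$. A subsequence is thus a refinement with fewer open members, a contradiction.

Start with $I=\mathbb N$ and apply this to each open $Y$ in turn, each time shrinking $I$ to its uncovered indices. Let $S$ be the conjunction of the selected concepts $G_m$. Then $S$ subsumes $C_0$ and all members of $\mathcal X$, but no open $Y$. No conjunct of $S$ covers a member of the infinite set $I$.

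*The new position.* By Lemma 15(1), we can shrink $I$ so that each $X\in\mathcal X$ has one $X'\in\mathsf{suc}_r(X)$ with $X'\sqsubseteq E_m$ for all $m\in I$. Let $\mathcal X'$ collect these successors.

Next, process the remaining $n\in I$ in increasing order. Choose $C'_n\in\mathsf{suc}_r(C_{i_n})$ with $C'_n\sqsubseteq E_m$ for infinitely many remaining $m>n$, and discard the other $m>n$. We have $C'_n\not\sqsubseteq E_n$, so the surviving pairs $(C'_n,E_n)$ form a ladder. Pass to a subsequence in which all $C'_n$ have the same type $\tau'$. Put
$$\mathcal Y'=\{E\mid\exists r.E\text{ is a conjunct of }S\text{ or belongs to }\tau\}\ \cup\bigcup_{Y\in\mathcal Y\text{ not open}}\mathsf{suc}_r(Y).$$
Every surviving $E_n$ avoids $\mathcal Y'$. Indeed, no conjunct of $S$ covers $n$, and $\exists r.E_n$ subsumes neither $C_{i_n}$ nor a non-open $Y$. Hence $(\mathcal X',\mathcal Y',\tau')$ is a position.

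*Verification.* Item (a) holds by construction. For (b), an open $Y$ is not subsumed by $S$, and a non-open $Y$ is not subsumed by $\exists r.E$, by Lemma 15(1).

For (c), the type $\tau$ permits $\exists r.C'_n$, and therefore permits $\exists r.E$. By Lemma 15(2), $C_0\sqcap\exists r.E$ has type $\tau$. Since $K[E]$ subsumes this concept, $\mathsf{tp}(K[E])\subseteq\tau$. Consequently $\mathsf{suc}_r(K[E])\subseteq\mathcal Y'\cup\{E\}$.

Now let $G\equiv K[E]$. Two applications of Lemma 15(1) give $G'\in\mathsf{suc}_r(G)$ and $E'\in\mathsf{suc}_r(K[E])$ with $E'\sqsubseteq G'\sqsubseteq E$. Neither $E'$ nor $G'$ lies in $\mathcal Y'$. So $E'=E$, whence $G'\equiv E$, and $\exists r.G'$ is a conjunct of $G$. The role depth of $G$ therefore exceeds $\mathsf{dp}(E)$. This proves the Claim.

*The ascending chain.* Iterate the Claim, obtaining positions $(\mathcal X_k,\mathcal Y_k,\tau_k)$ and maps $K_k$. Before application number $k$, add to $\mathcal X_k$ a concept $Z_k^k$ of type $\tau_k$. By (a), there are consecutive successors $Z_k^l\in\mathcal X_l$, for $l\ge k$, with $Z_k^l\sqsubseteq K_l[Z_k^{l+1}]$. Define
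$$Q_k^l=K_0[K_1[\cdots K_{l-1}[Z_k^l]\cdots]].$$
Then $Q_k^l\sqsubseteq Q_k^{l+1}$. The inner concept $K_k[\cdots K_{l-1}[Z_k^l]\cdots]$ avoids $\mathcal Y_k$ by (b). It subsumes $Z_k^k$, so its type is contained in $\tau_k$. Applying (b) and (c) another $k$ times gives $\mathsf{dp}(Q_k^l)\ge k$.

Suppose there is no infinite ascending chain. For each $k$, the sequence $(Q_k^l)_l$ is then eventually equivalent to one concept $Q_k$. As $\mathsf{dp}(Q_k)\ge k$, we can choose $|F|+1$ indices $k$ with pairwise inequivalent $Q_k$. For sufficiently large $l$, all these indices satisfy $Q_k^l\equiv Q_k$ and $Z_k^l\in F$. Two of them have the same $Z_k^l$, and hence the same $Q_k^l$. This is a contradiction. ∎

### Encoding Ordinals

For $\xi>0$ with Cantor normal form $\omega^{\alpha_1}+\dots+\omega^{\alpha_m}$, where $\alpha_1\ge\dots\ge\alpha_m$, put
$$b_i(\xi)=\{(\alpha_j+1,j)\mid 1\le j<i\}\cup\{(\alpha_i,\omega)\},\qquad e(\xi)=\{b_1(\xi),\dots,b_m(\xi)\}.$$
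Pairs of ordinals are ordered componentwise.

**Lemma 18.** *If $0<\xi'<\xi$, then $e(\xi')<e(\xi)$. Hence, for $\gamma\ge1$, the ordinal $\omega^\gamma+1$ embeds in $H_+(H_+((\gamma+1)\times(\omega+1)))$.*

*Proof.* Let $i$ be the first place where the normal forms differ. Either $\xi'$ has only $i-1$ terms, or its exponent $\alpha'_i$ is below $\alpha_i$. We have $b_j(\xi')=b_j(\xi)$ for $j<i$, and $b_j(\xi')\le b_i(\xi)$ for $j\ge i$. Thus $e(\xi')\le e(\xi)$.

No $j$ satisfies $b_i(\xi)\le b_j(\xi')$. For $j<i$, the pair $(\alpha_j+1,j)$ has no upper bound in $b_j(\xi')$. For $j\ge i$, the pair $(\alpha_i,\omega)$ has none. The embedding is obtained by applying $e$ to the ordinals $1\le\xi\le\omega^\gamma$. ∎

Let $\mathsf{next}(\alpha)$ be the least ordinal greater than $\alpha$ that is $\omega$ or an $\varepsilon$-number. Write $m\cdot P$ for the union of $m$ disjoint, mutually incomparable copies of $P$.

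**Lemma 19.** *Let $P$ be a countable well-founded quasi-order with an element of rank $\alpha$. Every ordinal below $\mathsf{next}(\alpha)$ embeds in $H_+^n(4\cdot P)$ for some $n$.*

*Proof.* Let $\mathcal Q$ be the class of quasi-orders that embed in some $H_+^n(4\cdot P)$. It contains $P$ and is closed under suborders and $H_+$.

The map $(x,\{i,j\})\mapsto\{(x,i),(x,j)\}$ embeds $\binom m2\cdot P$ in $H_+(m\cdot P)$. Two applications take four copies to fifteen, so $8\cdot P\in\mathcal Q$. Moreover, $Q$ embeds in $H_+(Q)$, and $H_+(Q)\uplus H_+(Q')$ embeds in $H_+(Q\uplus Q')$. Hence $\mathcal Q$ is closed under disjoint unions. It is closed under products, since $(x,y)\mapsto\{x,y\}$ embeds $Q\times Q'$ in $H_+(Q\uplus Q')$. It contains all finite antichains and thus, using $H_+$, all finite chains. This settles finite $\alpha$.

For $x\in P$ of rank $\alpha$, we construct an increasing family $(S_\beta(x))_{\beta\le\alpha}$ in $H_+(P)$, ending in $\{x\}$, such that the largest rank in $S_\beta(x)$ is $\beta$. The construction is by induction on $\alpha$, and the case $\alpha=0$ is immediate. Otherwise choose a finite or infinite sequence $\alpha_0<\alpha_1<\cdots$ cofinal in $\alpha$, and elements $x_n<x$ of rank $\alpha_n$. For $\beta<\alpha$, take the least $n$ with $\beta\le\alpha_n$ and put
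$$S_\beta(x)=\{x_0,\dots,x_{n-1}\}\cup S_\beta(x_n).$$
The family is weakly increasing, and strictly so because the largest ranks differ. Thus $\alpha+1\in\mathcal Q$.

For infinite $\alpha$, it follows that $\omega+1\in\mathcal Q$. Also $\alpha+2\in\mathcal Q$, as it embeds in $(\alpha+1)\times2$. Put $\gamma_0=\alpha+1$ and $\gamma_{n+1}=\omega^{\gamma_n}$. By Lemma 18, every $\gamma_n+1$ lies in $\mathcal Q$. Their supremum is $\mathsf{next}(\alpha)$. ∎

### Proof of Theorem 6

Let $P$ be the set of all concepts, so that the height is $h=\mathsf{ht}(P)$.

*The height is $\omega$ or an $\varepsilon$-number.* Choose distinct roles $u,u_1,\dots,u_4$ outside $\mathcal T$. By Lemma 16, $(D,i)\mapsto\exists u_i.D$ embeds $4\cdot P$ in $P$, and $S\mapsto\mathop{\sqcap}_{D\in S}\exists u.D$ embeds $H_+(P)$ in $P$. Lemma 19 gives $\mathsf{next}(\alpha)\le h$ for all $\alpha<h$. So $h$ is the supremum of these ordinals, and is $\omega$ or an $\varepsilon$-number.

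*The height is below $\varepsilon_\omega$.* The *level* of a well-founded quasi-order is the largest $\varepsilon$-number not exceeding its height, or $0$ if there is none. By Lemma 17, $H$ preserves levels, and the level of a finite union is the maximum of the levels. A *cell of $C$* is a set
$$R(C,\tau,\mathcal Y)=\{D\in\mathsf{up}(C)\mid\mathsf{tp}(D)=\tau\text{ and }D\text{ avoids }\mathcal Y\},$$
where $\tau\subseteq\mathsf{tp}(C)$ is a type and $\mathcal Y$ is finite. Let $L$ consist of $0$ and the levels of all cells of members of $F$.

*Step 1: $L$ is finite.* Otherwise there are a fixed $X\in F$, a fixed $\tau$, and cells $R_n=R(X,\tau,\mathcal Y_n)$ of strictly increasing positive levels. Comparing levels, we find $D_n\in R_n\setminus\bigcup_{j<n}R_j$. Then $D_n$ avoids $\mathcal Y_n$, but no $\mathcal Y_j$ with $j<n$. By Lemma 16, the pairs
$$\Big(\mathop{\sqcap}_{Y\in\mathcal Y_n}\exists u.Y,\ \ \exists u.D_n\Big)$$
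form a ladder, contradicting Thm. 8.

*Step 2: every cell has its level in $L$.* We use induction on the role depth of $C$, the case $C\in F$ being immediate. Let $R=R(C,\tau,\mathcal Y)$ be nonempty. For $D\in R$, define
$$W(D)=\{(r,E)\mid C\sqsubseteq\exists r.E,\ \ \tau\text{ permits }\exists r.E,\ \ D\not\sqsubseteq\exists r.E\},$$
and let $W=\bigcup_{D\in R}W(D)$. We have $W=W(D_1)\cup\dots\cup W(D_k)$ for finitely many $D_i\in R$. Otherwise we could choose $(r_n,E_n)\in W(D_n)\setminus\bigcup_{j<n}W(D_j)$ forever, obtaining the ladder $(D_n,\exists r_n.E_n)_n$.

Define $f:R\to H(W)$ by $f(D)=\{(r,E)\in W\mid E\in\mathsf{suc}_r(D)\}$. To see that $f$ preserves $<$, let $D\sqsubset D'$ in $R$.

- If $(r,E')\in f(D')$, then some $E\in\mathsf{suc}_r(D)$ satisfies $E\sqsubseteq E'$. The restriction $\exists r.E$ subsumes $C$ and is permitted by $\tau$. So $(r,E)$ lies in any $W(D_i)$ containing $(r,E')$. Hence $f(D')\le f(D)$.
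- Since $D$ and $D'$ have the same type, some conjunct $\exists r.E$ of $D$ does not subsume $D'$. The pair $(r,E)$ belongs to $W(D')$, hence to $f(D)$, and has no upper bound in $f(D')$.

In the other direction, $(r,E)\mapsto D_i\sqcap\exists r.E$ maps $W(D_i)$ into $R$ by Lemma 15(2). This map also preserves $<$. If $(r,E),(r,E')\in W(D_i)$ and $E\sqsubset E'$, then $E$ subsumes no member of $\mathsf{suc}_r(D_i)\cup\{E'\}$, so $D_i\sqcap\exists r.E'\not\sqsubseteq\exists r.E$.

The two maps show that the level of $R$ is the largest level of a set $W(D_i)$. By Lemma 15(1), each $W(D_i)$ is a finite union of sets
$$\{r\}\times R(C',\tau',\mathsf{suc}_r(D_i)),\qquad C'\in\mathsf{suc}_r(C).$$
Each $C'$ belongs to $F$ or has smaller role depth than $C$, which completes the induction.

*Step 3.* Each $\mathsf{up}(C)$ is a finite union of cells, so its level lies in $L$. If $h\ge\varepsilon_\omega$, then for every $k<\omega$ some concept $C$ has rank $\varepsilon_k$, and $\mathsf{up}(C)$ has level $\varepsilon_k$. This contradicts Step 1. ∎

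## C Proofs for Section 5

Say that $C$ *reaches* $D$ if $C\sqsubseteq\exists w.D$ for some possibly empty word $w$. A filler $X\in F$ is *cyclic* if $X\sqsubseteq\exists w.X$ for some nonempty $w$. For an $\varepsilon$-number $\varepsilon$, call $C$ *$\varepsilon$-small* if $\mathsf{up}(C)$ is well-founded and has height below $\varepsilon$.

**Lemma 20.**

1. *If every cyclic filler reached by $C$ is $\varepsilon$-small, then so is $C$.*
2. *Let $\mathcal T$ be reversible and $X\in F$. Suppose that every filler which is reached by $X$ but does not reach $X$ is $\varepsilon$-small. Then $\mathsf{up}(X)$ is well-founded, of height at most $\varepsilon+1$.*

*Proof.* (1) Let $P$ consist of the names in $\mathsf{tp}(C)$, as an antichain, together with the sets $\{r\}\times\mathsf{up}(C')$ for $C'\in\mathsf{suc}_r(C)$. Map $D\in\mathsf{up}(C)$ to the set consisting of the names in $\mathsf{tp}(D)$ and the pairs $(r,E)$ with $E\in\mathsf{suc}_r(D)$. By Lemma 15(1), this embeds $\mathsf{up}(C)$ in $H(P)$.

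By Lemma 17, a concept that is not $\varepsilon$-small therefore has a successor that is not $\varepsilon$-small. Following such successors from $C$ eventually repeats a filler. That filler is cyclic, is reached by $C$, and is not $\varepsilon$-small.

(2) Let $X\sqsubset D$. If $D\sqsubseteq\exists w.X$, reversibility gives $D\sqsubseteq X$, which is false. So $D$ does not reach $X$, and (1) makes $D$ $\varepsilon$-small. This holds for every strict subsumer of $X$. ∎

For example, under $\{\top\sqsubseteq\exists r.A\}$ every concept over $A,r$ subsumes $A$ and is equivalent to $A$ or $\top$. The only filler is $A$, so this TBox is eviction-compatible by Lemma 20(1). It is not reversible, since $\exists r.A\equiv\top\not\sqsubseteq A$.

### Proof of Theorem 10

(1) By Lemma 20(2) and induction on $n$, a filler that reaches exactly $n$ fillers is $\varepsilon_n$-small. By Lemma 20(1), every $\mathsf{up}(C)$ is well-founded. Apply Prop. 4.

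(2) Suppose $X\sqsubset\exists w.X$, where $X\in F$ and $w=r_0\cdots r_{p-1}$. By Lemma 16, the concepts $X_n=\exists w^n.X$ form a strictly ascending chain.

For $0\le j<p$, give an element of a model the *mark* $j$ if it satisfies $\exists r_j\cdots r_{p-1}.X_n$ for some $n$. Elements satisfying $X$ have mark $0$. An element has mark $j$ whenever one of its $r_j$-successors has mark $j+1\bmod p$. The *profile* of an element lists its marks and the subconcepts of $\mathcal T$ that it satisfies.

Let $\mathcal J$ have as its domain the finitely many profiles realised in models. Put a profile in a concept name if some element with that profile belongs to the name. Put an $r$-edge between two profiles if some model has an $r$-edge between elements with those profiles. Taking profiles is then a homomorphism from every model to $\mathcal J$. By induction, a profile satisfies a subconcept of $\mathcal T$ in $\mathcal J$ iff it lists it, so $\mathcal J$ satisfies $\mathcal T$. By the rules for marks, a profile satisfying some $X_n$ has mark $0$.

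Evict from $\top$ the models $(\mathcal J,\pi)$ in which $\pi$ lacks mark $0$. Every $X_n$ is a candidate. If a concept $D$ is a candidate, the profile of the point of $M_D$ satisfies $D$, and so has mark $0$. Then $D\sqsubseteq X_n\sqsubset X_{n+1}$ for some $n$. No candidate is maximal.

(3) For fillers $X,Y$ and $n\ge1$, Lemma 15(1) shows that $X\sqsubseteq\exists r_1\cdots r_n.Y$ iff there are fillers $X=Y_0,\dots,Y_n=Y$ with $Y_{i-1}\sqsubseteq\exists r_i.Y_i$ for all $i$. Subsumption is decidable in polynomial time (Baader et al., 2005), hence so is reaching between fillers.

It now suffices to check that $\exists r.Y\sqsubseteq X$ whenever $X,Y\in F$, $X\sqsubseteq\exists r.Y$, and $Y$ reaches $X$. Reversibility implies this condition. Conversely, applying the condition to each edge of a cycle gives reversibility. ∎

### Proof of Theorem 11

Under the empty terminology every concept has finitely many subsumers up to equivalence, as in Ozaki and Ribeiro (2026). Its height is therefore $\omega$, by Thm. 6.

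Put $A_0=A$. Obtain $\mathcal T_{k+1}$ from $\mathcal T_k$ by taking five new names and adding
$$B_i\equiv\exists r.B_i\quad(1\le i\le4),\qquad A_{k+1}\equiv(\exists r.A_{k+1})\sqcap A_k\sqcap B_1\sqcap\dots\sqcap B_4.$$
All fillers are names, and each name $Z$ of the terminology satisfies $Z\equiv\exists r.Z$. For $A_{k+1}$, this holds because $\exists r.A_{k+1}$ is subsumed by $\exists r.A_k\equiv A_k$ and by each $\exists r.B_i\equiv B_i$. Since $r$ is the only role used, every $\mathcal T_k$ is reversible.

Interpreting the new names as empty turns a model of $\mathcal T_k$ into a model of $\mathcal T_{k+1}$. So the old names keep their subsumers and their ranks.

*The index of the height starts at $0$ and rises by at most one.* Let $Z$ be $A_0$ or a name $B_i$. An $r$-loop labelled only by $Z$ is a model, so the subsumers of $Z$ use only $Z$ and $r$. Up to equivalence they are $Z$ and the concepts $\exists r^n.\top$. Hence $Z$ has rank $\omega$. By Lemma 20(1) and Thm. 6, $\mathcal T_0$ has height $\varepsilon_0$, and each $\mathcal T_k$ has some height $\varepsilon_j$.

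If $\mathcal T_k$ has height $\varepsilon_j$, then all fillers of $\mathcal T_{k+1}$ other than $A_{k+1}$ are $\varepsilon_j$-small. By Lemma 20(2), $A_{k+1}$ is $\varepsilon_{j+1}$-small. By Lemma 20(1), the height of $\mathcal T_{k+1}$ is at most $\varepsilon_{j+1}$.

*The index is unbounded.* Let $V_k=\{D\mid A_k\sqsubseteq D\sqsubseteq A_0\}$, with subsumption relative to $\mathcal T_k$. Let $\alpha_k$ be the rank of $A_k$ within $V_k$.

The map $(D,i)\mapsto D\sqcap B_i$ embeds $4\cdot V_k$ in $V_{k+1}$. To see that it reflects the order, take the model $M_D$ for $\mathcal T_k$. Interpret $B_i$ like $A_0$ and the other new names as empty. This is a model of $\mathcal T_{k+1}$ satisfying $D\sqcap B_i$. It satisfies $D'\sqcap B_j$, for $D'\in V_k$, only if $i=j$ and $D\sqsubseteq D'$ under $\mathcal T_k$.

The map $S\mapsto\mathop{\sqcap}_{D\in S}\exists r.D$ sends $H_+(V_{k+1})$ into $V_{k+1}$, because $A_{k+1}\sqsubseteq\exists r.A_{k+1}$ and $\exists r.A_0\sqsubseteq A_0$. By Lemma 16, it is an embedding. Lemma 19 now gives $\alpha_{k+1}\ge\mathsf{next}(\alpha_k)$, so $\alpha_{k+2}\ge\varepsilon_k$.

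An unbounded sequence of natural numbers that starts at $0$ and rises by at most one takes every value. ∎

### Proof of Proposition 12

For an element $d$ of a tame model, define a concept $\chi(d)$ recursively. If $d$ lies on a cycle, let $\chi(d)=A$. Otherwise take the conjunction of $\exists t.\chi(d')$ over all edges from $d$ to $d'$ with role $t$, together with $A$ if $d$ belongs to $A$.

Then $d$ satisfies $\chi(d)$. If $d$ satisfies $D$, then $\chi(d)\sqsubseteq D$, by induction on $D$ and using $A\sqsubseteq\exists r.A$ at loops. Write $\chi(M)$ for the concept of the point of $M$.

Conversely, a concept $C$ over $A,r,s$ gives a tame model $U_C$ with point $C$:

- its elements are $C$, the fillers of $C$, and an extra element $z$ with an $r$-loop;
- an element $E$ has a $t$-edge to $E'$ for each conjunct $\exists t.E'$ of $E$, and an $r$-edge to $z$ if $A$ is a conjunct of $E$;
- $A$ holds at the elements having an $r$-path to $z$.

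Induction on role depth, using $A\equiv\exists r.A$, gives $\chi(U_C)\equiv C$.

The direct product of two tame models is tame, and it satisfies exactly the concepts true in both. So $D$ subsumes $\chi(U_C\times M)$ iff $C\sqsubseteq D$ and $M$ satisfies $D$. Hence $\chi(U_C\times M)$ is the unique rational reception of $M$ into $C$, up to equivalence. For the base $\bot$, the result is $\chi(M)$. ∎

### Proof of Theorem 13

There are finitely many tame models of each size, up to isomorphism. If $(\ast)$ failed, König's lemma would give an infinite sequence of reception steps. This contradicts Thm. 10(1) and Prop. 4, so $(\ast)$ is true.

For ordinals below $\varepsilon_0$, put $\|0\|=0$ and, in Cantor normal form,
$$\|\omega^{\alpha_1}+\dots+\omega^{\alpha_m}\|=\sum_{i}(\|\alpha_i\|+1).$$
We use Friedman's theorem (see Smith, 1985, and the sharper form in Weiermann, 2003) that Peano arithmetic does not prove:

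> $(\dagger)$ For every $k$ there is an $\ell$ such that no sequence $\varepsilon_0>\xi_0>\dots>\xi_\ell$ satisfies $\|\xi_i\|\le k(i+1)$ for all $i$.

Let $\theta_0=\omega$ and $\theta_{k+1}=\omega^{\theta_k}$. By induction, $\|\xi\|\le k$ implies $\xi<\theta_k$.

Put $G_j=\exists r^j.\top$ for $j<\omega$, and $G_\omega=A$. Define concepts $E_k(\xi)$, for $\xi<\theta_k$, by $E_0(j)=G_j$, $E_{k+1}(0)=\top$, and, for $\xi>0$,
$$E_{k+1}(\xi)=\mathop{\sqcap}_{b\in e(\xi)}\exists s.\Big(\mathop{\sqcap}_{(\alpha,j)\in b}\exists s.\big(\exists s.E_k(\alpha)\sqcap\exists r.G_j\big)\Big).$$
By Lemma 16, the two outer layers realise the order of $H_+(H_+(\cdot))$, and the inner conjunction realises the product order. Lemma 18 and induction on $k$ therefore give
$$\xi'<\xi<\theta_k\quad\Longrightarrow\quad E_k(\xi)\sqsubset E_k(\xi').$$

The concept $E_k(\xi)$ has at most $c_k\|\xi\|$ distinct fillers, where $c_0=1$ and $c_{k+1}=2c_k+7$. Indeed, if $\xi$ has $m\ge1$ terms, the fillers of $E_{k+1}(\xi)$ are among:

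- $m$ concepts for the sets $b$, and at most $2m$ for the pairs $(\alpha,j)$;
- the $m+1$ concepts $G_0,\dots,G_{m-1},G_\omega$;
- the $2m$ concepts $E_k(\alpha_i)$ and $E_k(\alpha_i+1)$, and their at most $2c_k\|\xi\|$ fillers.

The bound follows since $m\le\|\xi\|$.

Given $k$, put $c=kc_k+2$ and take $\ell$ from $(\ast)$. Suppose $\xi_0>\dots>\xi_\ell$ satisfies the norm bounds in $(\dagger)$. Then $\xi_0<\theta_k$, and $M_i=U_{E_k(\xi_i)}$ has at most $c(i+1)$ elements. Receiving these models in turn produces, up to equivalence,
$$\bot\sqsubset E_k(\xi_0)\sqsubset\dots\sqsubset E_k(\xi_\ell).$$
None of the models satisfies the base into which it is received, contrary to the choice of $\ell$. Thus $(\ast)$ implies $(\dagger)$.

This implication is provable in Peano arithmetic. Read subsumption as inclusion in all finite models, which is the same relation by Lemma 14. All constructions used are then primitive recursive. Their verification, including Lemma 16, the first assertion of Lemma 18 and Prop. 12, uses only ordinary induction on concepts, finite models and ordinal notations. A proof of $(\ast)$ in Peano arithmetic would therefore give one of $(\dagger)$. ∎
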